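# Inexact Latent Hierarchies Are Approximation Resistant: A Tight Worst-Case Limit for Hierarchical Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) fits one latent causal hierarchy to several domains and scores the fit by its maximum inexactness coefficient (MIC). We determine how well an efficient method can minimize this score in the worst case, when the numbers of factors and domains grow. Exact fits can be found in polynomial time, and any hierarchy can be completed to a fit with MIC at most 1/2. We show that nothing better can be guaranteed once the model is slightly inexact. For every fixed ε > 0, it is NP-hard to distinguish inputs with a fit of MIC at most ε from inputs on which every fit has MIC above 1/2 − ε. This holds even when ICA is exact, the correct source order is given, condition numbers are bounded in terms of ε alone, and most domains may be discarded. The tight bound uses the recently announced Unique Games Theorem. From the classical PCP theorem we obtain a weaker gap that still excludes every constant approximation factor.

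## 1 Introduction

Causal representation learning seeks latent variables whose causal order is shared across domains. For exact linear models with non-Gaussian sources, both identifiability results and recovery algorithms are available (Jin & Syrgkanis, 2024; Chen et al., 2025). Jin et al. (2025) apply this framework to language-model evaluations, with one domain per base-model family. Because such data satisfy no exact model, they allow entangled sources and measure the entanglement by the MIC. Their method, HCA, searches for a fit with small MIC, and they use the same score to decide which families to keep.

Two gaps separate this procedure from its theory. First, the recovery theorem covers only MIC zero. For inexact data, their Proposition 1 evaluates the returned fit but does not compare it with the best fit. Second, with d factors and K domains, HCA enumerates $(d!)^K$ orderings of the sources. These gaps raise two questions:

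- (i) If a nearly exact hierarchy exists, can an efficient method find a moderately good one?
- (ii) If not, does it help to know the source orderings, or to select a subset of the domains?

Unless P = NP, the answer to both is no in the worst case (Theorem 1, which uses the Unique Games Theorem). Even when a fit of MIC ε exists, no polynomial-time method can guarantee MIC 1/2 − ε. A hierarchy chosen without looking at the data already achieves 1/2, so the threshold is tight. To our knowledge, this is the first hardness-of-approximation result for the MIC.

The difficulty is that a latent factor can be any linear combination of the observations. A lower bound must therefore rule out a continuum of hierarchies, most of which encode no discrete solution. We construct domains that rescale an arbitrary hierarchy until it splits into small blocks, and then compare the blocks in pairs. Unless the blocks encode a good solution to a hard system of equations, the comparisons erase their alignment with the sources.

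### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$. The orthogonal projection onto a subspace X is $P_X$, and $\mathbb R^S=\operatorname{span}\{e_i:i\in S\}$. For subspaces of $\mathbb R^d$ of equal dimension, put

$$\operatorname{dist}(X,Y)=d^{-1/2}\|P_X-P_Y\|_F .$$

A *flag* F is a chain $F_1\subset\dots\subset F_d$ with $\dim F_i=i$.

## 2 From inexact causal models to flags of subspaces

We take the observed and latent dimensions to be equal, since a lower bound for this case covers the general one. The input is a list of invertible rational ICA unmixing matrices $M_1,\dots,M_K$. In domain k, the entries of $M_kx$ are independent with unit variance.

**Definition 1** (following Jin et al., 2025, Proposition 1). A *fit* consists of an invertible matrix H, invertible lower-triangular matrices $B_k$, and permutation matrices $\Pi_k$. Let $J_k=B_kH(\Pi_kM_k)^{-1}$, and let $\tilde J_k$ be $J_k$ with its rows normalized. The MIC of the fit is $\max_k\alpha_k$, where

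$$\alpha_k=\frac1d\sum_{i\ne j}(\tilde J_k)_{ij}^2 .$$

We write MIC\* for the infimum of the MIC over all fits.

The hierarchy described by H is the flag in which $F_i$ is spanned by the first i rows of H. Put $T_k=M_k^{-\top}$. For a flag G, define

$$\operatorname{cost}(G)=1-\max_{\pi}\frac1d\sum_{i=1}^d\|P_{G_i}e_{\pi(i)}\|^2,$$

where π ranges over permutations.

**Lemma 1.** If H has flag F, the infimum of $\alpha_k$ over $B_k$ and $\Pi_k$ is $\operatorname{cost}(T_kF)$.

The following elementary facts give the baselines for our lower bound.

**Proposition 1.**

(a) Every flag has cost at most $(d-1)/(2d)$. A fit with $H=I$ and MIC at most 1/2 can be computed in polynomial time.

(b) In polynomial time, one can decide whether MIC\* = 0 and, if so, find an exact fit.

(c) Suppose $\operatorname{cond}(M_k)\le\kappa$ for all k, and some fit with all $\Pi_k=I$ has MIC at most α. Then the flag of $H=M_1$ has cost at most $4\kappa^2\sqrt\alpha+1/d$ in every domain.

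## 3 Hard families of domains

### 3.1 Theoretical foundation

We reduce from systems of equations $a_u-a_v=c$ in two distinct integer variables. The *value* of a system is the largest fraction of its equations that one assignment satisfies.

**Fact 1.** For every η > 0 there is an integer r such that, for systems with integer constants $|c|\le r$, it is NP-hard to distinguish value at least $1-\eta$ from value at most η.

O'Donnell et al. (2011) derived this from the Unique Games Conjecture (Khot, 2002), which is proved in OpenAI (2026).

By applying Fact 1 with η/4 and enlarging r, we may assume two further properties.

- **The system is bipartite**, with u on the left and v on the right. Give each variable a left and a right copy. This raises the value by a factor of at most 4, as one sees by keeping a random copy of each variable.
- **The good assignment takes values in $\{0,\dots,r\}$.** Add a random common shift and reduce modulo $r'$. This breaks a satisfied equation with probability $|c|/r'$, which is at most η/2 for a large constant $r'$.

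We call the n equations *wires* and write wire w as $a_{u(w)}-a_{v(w)}=c_w$. The wires containing a given variable form its *star*. The *offset* $o_w$ is 0 when we consider left stars and $c_w$ when we consider right stars. Two satisfied wires in a common star obey

$$a_{u(w)}-a_{u(w')}=o_w-o_{w'}. \tag{1}$$

### 3.2 Construction description

The constants $m,N,\lambda,L_0,\dots,L_N$ depend only on ε and are fixed in Appendix C.4. Here m is a power of 4, and λ > 1 is a rational number close to 1. By repeating equations, we assume that m divides n.

Let W be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$, and set

$$g=W\operatorname{diag}\big(\lambda^{2^1},\lambda^{2^2},\dots,\lambda^{2^m}\big)W^\top .$$

Each wire carries a copy of $\mathbb R^m$, so that $d=mn$ and $\mathbb R^d=\mathbb R^m\otimes\mathbb R^n$. We order the coordinates $(j,w)$ first by j and then by w. A subspace is *local* if it has the form $\bigoplus_wX_w$ with each $X_w\subseteq\mathbb R^m$.

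We draw a random matrix in three steps, with independent choices.

**1. Rescale the wires.** Assign distinct vectors $p_w\in\mathbb F_2^{\lceil\log_2n\rceil}$ to the wires. Define a random sign vector by $\xi_w=(-1)^{b+\langle p,p_w\rangle}$, with b and p uniform. Its law is symmetric and its entries are pairwise uncorrelated. Let θ be the sum of ℓ independent copies of ξ, with ℓ uniform in $\{0,\dots,L_0-1\}$. The matrix $D=D(\theta)$ multiplies wire w by $2^{\theta_w}$.

**2. Compare pairs of wires.** For $s=1,\dots,N$, choose uniformly a side (left or right), an integer $j\in[n]$, and an integer $h\in\{L_s+1,\dots,2L_s\}$. Index each star on that side by $\mathbb Z_\Delta$, where Δ is its size, and pair index i with $j-i$. On each pair $w<w'$, the matrix $R_s$ applies the *gate*

$$(z,z')\mapsto\big(2^h(z+g^{\,o_w-o_{w'}}z'),\ z'\big). \tag{2}$$

A wire paired with itself is unchanged.

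**3. Average across wires.** Split the wires into m lists of equal length, and rotate each list by a uniform amount. The m wires in a common position form a *group*. Let $O\in\mathbb R^{n\times n}$ act as W on each group. Let S be the shift on $\mathbb R^m$ with $Se_1=0$ and $Se_j=e_{j-1}$. Set $A=S\otimes O+I/m$.

Finally, draw t uniformly from $\{0,\dots,N-1\}$ and put

$$T=A\,R_t\cdots R_1\,D. \tag{3}$$

These choices have polynomially many equally likely outcomes. The reduction lists all of them and outputs one domain $M=T^{-\top}$ for each, so it is deterministic. Each T is rational, with condition number bounded in terms of ε. Repeating the list if needed gives $K\ge d$.

## 4 Main Results

### 4.1 The threshold is one half

**Theorem 1** (using Fact 1). For every $\varepsilon\in(0,1/4)$ there is a constant κ such that the following holds. Given $K\ge d$ rational $d\times d$ matrices $M_k$ with $\operatorname{cond}(M_k)\le\kappa$, it is NP-hard to distinguish between two cases:

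- **Yes.** Some fit has MIC at most ε. Moreover, this fit has $\|H-I\|\le\varepsilon$, $\Pi_k=I$ and $\operatorname{cond}(J_k)\le\kappa$ for all k.
- **No.** Every fit has $\alpha_k>1/2-\varepsilon$ in at least $(1-\varepsilon)K$ domains.

The scores of a given rational fit can be computed in polynomial time, so the theorem also applies to search.

**Corollary 1.** Unless P = NP, no polynomial-time algorithm can find, on every Yes input, a fit with $\alpha_k\le1/2-\varepsilon$ in more than εK domains.

> **FINDING 1: THE TRIVIAL GUARANTEE IS OPTIMAL**
>
> In the worst case, the existence of a fit with any fixed positive MIC does not let an efficient method improve on 1/2 by a constant.

In the Yes case, the sources arrive already matched and causally ordered. The only thing missing is H. A faster search over permutations therefore cannot give HCA a worst-case guarantee.

**Remark 1.** Unless P = NP, the constant κ in Theorem 1 must grow as ε decreases. Proposition 1(c) distinguishes the two cases for large d whenever $4\kappa^2\sqrt\varepsilon<1/4$.

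### 4.2 A gap that does not use Unique Games

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for every $\varepsilon\in(0,c_0)$, it is NP-hard to distinguish MIC\* ≤ ε from MIC\* ≥ $c_0$. This holds with condition numbers bounded in terms of ε.

> **FINDING 2: EXACT RECOVERY IS NOT UNIFORMLY ROBUST**
>
> Unless P = NP, no efficient method guarantees MIC at most f(MIC\*) on all inputs, for any function f with f(α) → 0 as α → 0.

## 5 Scope, limitations, and conclusion

Moving from exact to inexact hierarchies changes the best efficient worst-case guarantee from 0 to 1/2.

**For algorithm design.** A guarantee for an efficient successor to HCA must depend on more than the optimal MIC. It could depend on the dimension, on a noise model, or on conditioning, as in Proposition 1(c).

**For family selection.** In high dimension, failing to find a low-MIC subset of families does not show that the families lack a common hierarchy. They may all share a nearly exact one that is hard to find.

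**Limits.** Our instances are constructed, K is polynomial in d, and κ(ε) is very large. The results do not bear on the three-factor, four-family analysis of Jin et al. (2025), where exhaustive search is cheap. We do not determine the threshold for fixed K, or the best trade-off between κ and ε.

## A Related Work

**Latent hierarchies.** The MIC and HCA are due to Jin et al. (2025), building on Jin & Syrgkanis (2024). Proposition 1(b) adapts the ordering step of LiNGAM (Shimizu et al., 2006). Colombo & Vlassis (2016) prove perturbation bounds for the related problem of joint triangularization.

**Computational limits.** The closest lower bound we know in multi-environment causal learning is that of Gu et al. (2025). They show that deciding whether a nontrivial invariant linear predictor exists is NP-hard. In our problem the exact case is easy, and we locate the approximation threshold.

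Guruswami et al. (2011) prove the analogous threshold for maximum acyclic subgraph from the Unique Games Conjecture. Their solutions order a fixed set of variables, whereas our No case must exclude all flags and all source matchings. Briët et al. (2017) prove tight hardness for a different continuous matrix problem.

**Techniques.** Using random weights to force discrete structure is the idea behind the isolation lemma (Mulmuley et al., 1987) and stochastic localization (Eldan, 2013). Our log-determinant potential is a Kempf–Ness function (Kempf & Ness, 1979). The gate (2) approximates the classical uncrossing operation $(X,X')\mapsto(X+X',X\cap X')$.

## B Proofs for Section 2

For subspaces of equal dimension, $\|P_X-P_Y\|_F^2=2\|(I-P_Y)P_X\|_F^2$ and $\|P_X-P_Y\|=\|(I-P_Y)P_X\|$. For invertible T,

$$(I-P_{TY})P_{TX}=(I-P_{TY})\,T\,(I-P_Y)P_X\,T^{-1}P_{TX}.$$

Consequently,

$$\operatorname{dist}(TX,TY)\le\operatorname{cond}(T)\operatorname{dist}(X,Y), \tag{4}$$

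and the same bound holds for the operator-norm distance between projections.

**Proof of Lemma 1.** As $B_k$ varies, the rows $f_i$ of $B_kH$ range independently over $F_i\setminus F_{i-1}$, which is dense in $F_i$. Row i of $J_k$ is $T_kf_i$ with its entries permuted. Hence

$$(\tilde J_k)_{ii}^2=\langle T_kf_i,e_{\pi(i)}\rangle^2/\|T_kf_i\|^2,$$

where π is determined by $\Pi_k$. The supremum over $f_i$ is $\|P_{T_kF_i}e_{\pi(i)}\|^2$. ∎

**Proof of Proposition 1.**

(a) For a uniform π, we have $\mathbb E\|P_{G_i}e_{\pi(i)}\|^2=i/d$, which gives the bound. To compute a fit, find the best π in each domain by maximum-weight matching and take $T_kf_i=P_{T_kF_i}e_{\pi(i)}$. If this $f_i$ lies in $F_{i-1}$, add a small multiple of $e_i$. The slack $1/(2d)$ absorbs the change.

(b) The cost is continuous on the compact space of flags, and it vanishes exactly on coordinate flags. Call $U\subseteq[d]$ *valid* if $T_kT_1^{-1}\mathbb R^U$ is a coordinate subspace for every k. Then MIC\* = 0 exactly when some ordering of $[d]$ has only valid prefixes.

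Valid sets are closed under unions. So if such an ordering exists, any valid $U\ne[d]$ remains valid after adding the first element of the ordering outside U. Greedy extension from the empty set therefore succeeds, and listing the rows of $M_1$ in the resulting order gives H.

(c) Let F be the flag of the given fit, let G be the flag of $M_1$, and put $E_i=\mathbb R^{[i]}$. Then $\operatorname{dist}(E_i,T_kF_i)^2\le2\alpha$ and $T_1G_i=E_i$. Applying (4) to $T_kT_1^{-1}$ gives $\operatorname{dist}(E_i,T_kG_i)\le2\kappa^2\sqrt{2\alpha}$. With $\beta=2\kappa^2\sqrt\alpha$, this says

$$\sum_{l\le i}\|(I-P_{T_kG_i})e_l\|^2\le\beta^2d .$$

We may assume $0<\beta<1$. Take $b=\lceil\beta d\rceil$ and $\pi(i)=i-b \bmod d$. The first b indices contribute at most b to $d\cdot\operatorname{cost}(T_kG)$. Each later block $(jb,(j+1)b]$ contributes at most $\beta^2d$, by the display with $i=jb$. There are at most $d/b$ such blocks, so the total is at most $2\beta d+1$. ∎

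## C Proof of Theorem 1

We analyze the three steps of the construction in turn, fix the constants, and then treat the two cases.

### C.1 Rescaling makes every subspace nearly local

**Lemma 2.** For any block size $m\ge1$ and any subspace $X\subseteq\mathbb R^d$, there is a local subspace $X_0$, depending on D, such that $\dim X_0=\dim X$ and

$$\mathbb E\operatorname{dist}(DX,X_0)^2\le4/\sqrt{L_0}.$$

*Proof.* Let $k=\dim X$, let the columns of V be an orthonormal basis of X, and put

$$\Phi(\theta)=\log_4\det\big(V^\top D(\theta)^2V\big).$$

Then $\Phi(0)=0$, and the Cauchy–Binet formula gives $\Phi(\theta)\le m\sum_w|\theta_w|$. After $L_0$ steps of the random walk, $\mathbb E\Phi\le d\sqrt{L_0}$.

Fix θ. Let $V_\theta$ be an orthonormal basis of $D(\theta)X$, let $P=V_\theta V_\theta^\top$, and let $\bar P$ be the block-diagonal part of P with respect to the wires. Let Ξ multiply wire w by $\xi_w$, so that $D(\pm\xi)^2=(17I\pm15\Xi)/8$. If $y_i\in[-1,1]$ are the eigenvalues of $V_\theta^\top\Xi V_\theta$, then

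$$\Phi(\theta+\xi)+\Phi(\theta-\xi)-2\Phi(\theta)=\sum_i\log_4\Big(1+\tfrac{225}{64}(1-y_i^2)\Big)\ge\sum_i(1-y_i^2).$$

The inequality uses $4^x\le1+3x$ on $[0,1]$. The last sum equals $k-\operatorname{tr}(P\Xi P\Xi)$. Since the signs are pairwise uncorrelated, its expectation is $k-\|\bar P\|_F^2$. By the symmetry of ξ, one step raises Φ in expectation by at least half this amount. Summing over the steps shows that, at the uniform time ℓ,

$$\mathbb E\big[k-\|\bar P\|_F^2\big]\le2d/\sqrt{L_0}.$$

The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $\bar P$ lie in $[0,1]$ and sum to k. Hence $\sum_{i\le k}\nu_i\ge\sum_i\nu_i^2$. Let $X_0$ be spanned by k top eigenvectors, each chosen inside one wire. Then

$$\|P-P_{X_0}\|_F^2=2k-2\sum_{i\le k}\nu_i\le2\big(k-\|\bar P\|_F^2\big).\qquad∎$$

### C.2 Comparisons detect inconsistent labels

Call a subspace of $\mathbb R^m$ *dead* if it is spanned by a subset of the columns of W. This includes 0 and $\mathbb R^m$. The projection onto a dead subspace Y has constant diagonal $\dim Y/m$. Call X *live* if $\|P_X-P_Y\|_F\ge1/m$ for every dead Y.

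We now attach numerical labels to live subspaces. Write an orthonormal basis of X in the basis W, and let $p_U(X)$ be the absolute value of its minor on the rows U, where $|U|=\dim X$. A subspace that is not dead has at least two nonzero minors.

A *type* is a pair $\tau=(U,U')$ of distinct subsets of $[m]$ of equal size. There are at most $4^m$ types. Put $\omega(U)=\sum_{i\in U}2^i$. When both minors are nonzero, define

$$y_\tau(X)=\frac{\log_\lambda\big(p_U(X)/p_{U'}(X)\big)}{\omega(U)-\omega(U')}.$$

Applying g multiplies each $p_U$ by $\lambda^{\omega(U)}$, up to a common factor. Therefore

$$y_\tau(g^cX)=y_\tau(X)+c. \tag{5}$$

Let $\mathcal L_\tau$ be the set of live subspaces of dimension $|U|$ for which τ maximizes $p_Up_{U'}$. These sets are compact and cover all live subspaces, and $y_\tau$ is continuous on $\mathcal L_\tau$.

For an integer $|c|\le2r$, call $(X,X',c)$ a *conflict* if, for some τ,

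$$X,X'\in\mathcal L_\tau\quad\text{and}\quad|y_\tau(X)-y_\tau(X')-c|\ge1/4 .$$

Conflicts form a compact set. In a conflict, $\dim X=\dim X'$, and (5) gives $X\ne g^cX'$.

Given a local subspace, two wires in a star *conflict* if $(X_w,X_{w'},o_w-o_{w'})$ is a conflict. This relation is symmetric, and no wire conflicts with itself. We measure progress by the potential

$$\Psi(X)=\frac1n\sum_w(\dim X_w)^2\in[0,m^2].$$

**Lemma 3.** There is a constant $L_*=L_*(m,\lambda,r)$ with the following property. If $L_s\ge L_*$ and X is local, there is a local subspace $X^+$ of the same dimension, depending on $R_s$, such that:

1. $\mathbb E\operatorname{dist}(R_sX,X^+)^2\le6/L_s$;
2. $\Psi(X^+)-\Psi(X)$ is at least the fraction of wires that conflict with their partner in $R_s$.

*Proof.* Consider one gate. Put $c=o_w-o_{w'}$, $k=\dim X_w$ and $k'=\dim X_{w'}$, and let

$$Z=\{(z+g^cz',z'):z\in X_w,\ z'\in X_{w'}\}.$$

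Let $\sigma_1\ge\dots\ge\sigma_{k+k'}$ be the singular values of the projection of Z onto the first wire. They depend continuously on $(X_w,X_{w'})$.

The number of nonzero singular values is $\dim(X_w+g^cX_{w'})$. This is always at least $\max(k,k')$, and it is at least $k+1$ in a conflict. By compactness there is a constant $\sigma_*>0$ such that the first $\max(k,k')$ singular values are always at least $\sigma_*$, and the first $k+1$ are at least $\sigma_*$ in every conflict. Choose $L_*$ with $2^{L_*}\sigma_*\ge1$.

Take an orthonormal basis $(z_i,z_i')$ of Z consisting of singular vectors. The $z_i$ are mutually orthogonal with norms $\sigma_i$, and the $z_i'$ are mutually orthogonal too. The output of the gate is spanned by the vectors $(2^hz_i,z_i')$. Define $X^+$ on these two wires by keeping only the longer component of each vector. On unpaired wires, let $X^+$ agree with X.

By the choice of $L_*$, the first wire receives dimension at least $\max(k,k')$, and at least $k+1$ in a conflict. The total dimension remains $k+k'$. So the sum of the two squared dimensions never falls, and it rises by at least 2 in a conflict. This proves the second claim.

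For the first claim, put $\rho_i=2^h\|z_i\|/\|z_i'\|\in[0,\infty]$. The roundings occur in mutually orthogonal planes, and vector i contributes at most $2\min(\rho_i^2,\rho_i^{-2})$ to the squared Frobenius error. Summed over all integers h, this quantity is at most 16/3. Its mean over the $L_s$ allowed values of h is therefore below $6/L_s$. There are at most d vectors over all gates. ∎

Put $\mu=1/(m4^m)$ and $\gamma=\mu^2/256$. Neither depends on r or λ, which allows us to fix the number of rounds before invoking Fact 1.

**Lemma 4.** Suppose the system has value at most μ/4, and a local subspace X has at least $n/m$ live wires. Then in a random round, the expected fraction of wires that conflict with their partner is at least γ.

*Proof.* For some type τ, the set $\mathcal Z=\{w:X_w\in\mathcal L_\tau\}$ has at least μn elements. Write $y_w=y_\tau(X_w)$. In each star that meets $\mathcal Z$, choose a uniform representative $w^*$ among its $\mathcal Z$-wires. Give the star's variable the real value $\hat a=y_{w^*}-o_{w^*}$.

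Suppose $w\in\mathcal Z$ conflicts with neither of its two representatives. Then

$$|\hat a_{u(w)}-y_w|<\tfrac14\quad\text{and}\quad|\hat a_{v(w)}-y_w+c_w|<\tfrac14,$$

so $|\hat a_{u(w)}-\hat a_{v(w)}-c_w|<1/2$. Add a common uniform shift in $[0,1)$ to all values and round down. The resulting integer assignment satisfies w with probability at least 1/2. Since the value is at most μ/4, there are at most μn/2 such wires.

Hence, on one of the two sides, at least μn/4 wires of $\mathcal Z$ conflict with their representative in expectation. On that side, the stars in which $\mathcal Z$ has density below μ/8 contain at most μn/8 wires of $\mathcal Z$. The remaining stars therefore contribute at least μn/8 to the expectation.

Consider one of these remaining stars, with Δ wires, of which $\Delta'\ge\mu\Delta/8$ lie in $\mathcal Z$. Given that the round chooses this side, a wire receives any specified partner in the star with probability at least

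$$\frac{\lfloor n/\Delta\rfloor}{n}\ge\frac1{2\Delta}\ge\frac{\mu}{16}\cdot\frac1{\Delta'}.$$

The side is chosen with probability 1/2. The expected conflicting fraction is thus at least $\frac12\cdot\frac\mu{16}\cdot\frac\mu8=\gamma$. ∎

### C.3 Averaging removes the remaining alignment

Define

$$\operatorname{dev}(X)=\Big(\frac1d\sum_i\big((P_X)_{ii}-\tfrac{\dim X}{d}\big)^2\Big)^{1/2}.$$

A small value means that X explains all sources about equally well. For subspaces of equal dimension, $|\operatorname{dev}(X)-\operatorname{dev}(Y)|\le\operatorname{dist}(X,Y)$.

Let C be the cyclic shift that agrees with S except that $Ce_1=e_m$. The matrix $Q=C\otimes O$ is orthogonal.

**Lemma 5.**

(a) Every subspace Z satisfies $\operatorname{dist}(AZ,QZ)\le2/\sqrt m$.

(b) If Y is a fixed local subspace whose wires are all dead, then $\mathbb E\operatorname{dev}(QY)\le1/(2\sqrt m)$.

*Proof.* (a) The vectors of Z whose coordinates $(1,w)$ all vanish form a subspace of codimension at most n in Z. A unit vector z in this subspace has $Az=Qz+z/m$, so Qz is within $1/m$ of AZ. Thus

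$$\|(I-P_{AZ})P_{QZ}\|_F^2\le n+d/m^2\le2d/m .$$

(b) The projection $P_Y$ is block diagonal, with constant diagonal on each wire. So each diagonal entry of $P_{QY}$ is the mean of $\dim Y_w/m$ over a group. A group consists of one independent uniform wire from each of the m lists. This mean has expectation $\dim Y/d$ and variance at most $1/(4m)$. ∎

### C.4 Choice of constants

The constants are chosen in the following order.

1. Take a power of 4, $q\ge6/\varepsilon^2$. Set $m=q^3$ and $N=m^3/\gamma$.
2. Set $\eta=\min\{\mu/4,\ \varepsilon/(2m2^N)\}$, and take r from Section 3.1.
3. Take a rational λ > 1 such that $\|g^a-I\|\le\varepsilon/(8m^m)$ for $0\le a\le r$.
4. Choose $L_N,L_{N-1},\dots,L_0\ge L_*$, in that order, so that

$$\kappa_N\cdots\kappa_{s+1}\,\delta_s\le\frac1{m(N+1)}\qquad(0\le s\le N). \tag{6}$$

In (6), $\delta_0=2L_0^{-1/4}$ and $\delta_s=\sqrt{6/L_s}$ for $s\ge1$. The number $\kappa_s\ge1$ is an upper bound on $\operatorname{cond}(R_s)$ that depends only on $L_s$, g and r. Each condition can thus be met by taking $L_s$ large.

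### C.5 The No case

Assume the system has value at most η. We first show that every subspace X satisfies

$$\mathbb E\operatorname{dev}(TX)\le5/\sqrt m. \tag{7}$$

Take $X_0$ from Lemma 2, and define $X_s=X_{s-1}^+$ by applying Lemma 3 to $R_s$. Put $Z=R_t\cdots R_1DX$. The rounding at step s has expected size at most $\delta_s$. By (4), later rounds enlarge it by a factor of at most $\kappa_N\cdots\kappa_{s+1}$. The triangle inequality and (6) give

$$\mathbb E\operatorname{dist}(Z,X_t)\le1/m .$$

The round $R_{s+1}$ is independent of $X_s$, so Lemmas 3 and 4 give

$$\gamma\sum_{s=0}^{N-1}\Pr[X_s\text{ has at least }n/m\text{ live wires}]\le\mathbb E\big[\Psi(X_N)-\Psi(X_0)\big]\le m^2 .$$

At the uniform time t, this event has probability at most $m^2/(\gamma N)=1/m$. The expected number of live wires in $X_t$ is therefore at most $2n/m$.

Form Y by replacing each wire of $X_t$ with a nearest dead subspace of the same dimension. On a live wire, the squared Frobenius error is at most m. On any other wire it is below $1/m^2$, because projections at distance below 1 have equal rank. Hence $\mathbb E\operatorname{dist}(X_t,Y)^2\le3/m$.

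Since Q is orthogonal,

$$\operatorname{dev}(TX)\le\operatorname{dist}(AZ,QZ)+\operatorname{dist}(Z,X_t)+\operatorname{dist}(X_t,Y)+\operatorname{dev}(QY).$$

The groups are independent of Y, so Lemma 5 applies. The expectation is at most $(2+m^{-1/2}+\sqrt3+\tfrac12)/\sqrt m$, which proves (7).

Now let F be any flag and put $G=TF$. Divide $[d]$ into q consecutive blocks of equal length. For i in block j, we have $G_i\subseteq G_{jd/q}$. For every permutation π, Cauchy–Schwarz gives

$$\frac1d\sum_{i\in\text{block }j}\|P_{G_i}e_{\pi(i)}\|^2\le\frac{j}{q^2}+\frac{\operatorname{dev}(G_{jd/q})}{\sqrt q}.$$

Summing over j and applying (7), we obtain

$$\mathbb E\big[1-\operatorname{cost}(TF)\big]\le\frac{q+1}{2q}+5\sqrt{q/m}\le\frac12+\frac6q .$$

By Proposition 1(a), the variable $1/2-\operatorname{cost}(TF)$ is nonnegative, and its mean is at most $6/q\le\varepsilon^2$. Markov's inequality shows that $\operatorname{cost}(TF)\le1/2-\varepsilon$ in at most an ε fraction of the domains. Lemma 1 then gives the No case.

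### C.6 The Yes case

Let a take values in $\{0,\dots,r\}$ and violate a set $\mathcal B_0$ of at most ηn wires. Let Γ act on wire w as $g^{a_{u(w)}}$, and take $H=\Gamma^\top$. Then $\|H-I\|\le\varepsilon/(8m^m)$.

Fix a domain $T=AR$, where $R=R_t\cdots R_1D$. Let $R^\circ$ be the same product with g replaced by the identity. In our coordinate order, both A and $R^\circ$ are upper triangular and invertible. We may therefore take

$$\Pi=I,\qquad B=(AR^\circ)^{-\top}.$$

This gives

$$J^\top=A\,R\,\Gamma\,(R^\circ)^{-1}A^{-1},$$

whose condition number is bounded in terms of ε.

Let $\mathcal B_s$ consist of $\mathcal B_{s-1}$ together with its partners in round s, so that $|\mathcal B_t|\le2^N\eta n$. The wires outside $\mathcal B_s$ are satisfied, and round s pairs them among themselves. By (1), conjugating their gates by Γ cancels the power of g in (2). Thus $\Gamma^{-1}R_s^{-1}\Gamma$ and $(R_s^\circ)^{-1}$ agree on vectors supported outside $\mathcal B_s$, and both preserve that support.

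Apply this for $s=t,\dots,1$, using $\mathcal B_{s-1}\subseteq\mathcal B_s$ and the fact that D commutes with Γ. We obtain

$$R\,\Gamma\,(R^\circ)^{-1}z=\Gamma z\qquad\text{for all }z\text{ supported outside }\mathcal B_t .$$

The matrix A acts separately on each group. So if coordinate i lies in a group that avoids $\mathcal B_t$, then $J^\top e_i=A\Gamma A^{-1}e_i$. We have $\|A\|\le2$. Since $S^m=0$, we also have $\|A^{-1}\|\le\sum_{j=1}^m m^j\le2m^m$. Consequently,

$$\|J^\top e_i-e_i\|\le4m^m\|\Gamma-I\|\le\varepsilon/2 .$$

After normalization, such a row has off-diagonal squared mass at most $\varepsilon^2/4$. The other rows form a fraction at most $m2^N\eta\le\varepsilon/2$, and each has mass at most 1. Every domain therefore has $\alpha_k\le\varepsilon/2+\varepsilon^2/4\le\varepsilon$. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 2

We use the following consequence of the PCP theorem.

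**Fact 2** (Petrank, 1994). There are constants Δ and ζ > 0 for which the following problem is NP-hard. The input is a three-dimensional matching instance on three sets of size n, with each element in at most Δ triples. The task is to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\zeta)n$.

**Construction.** We may assume that every element occurs in some triple. Let $d\le\Delta n$ be the number of triples, and index the triples by $\mathbb Z_d$. Each side $s\in\{1,2,3\}$ partitions the triples into n classes, according to their element on that side. Order each class and call its first triple the *head*. For a set U of triples, let $\operatorname{sort}_s(U)$ replace the part of U in each class by the initial segment of the same size.

Fix a small δ > 0. Let $C_s$ act on each class by the matrix with $(l,j)$ entry $\rho^l j^{l-1}$. The first k rows of any k columns form a nonsingular scaled Vandermonde matrix. As $\rho\to0$, the span of those columns therefore tends to the span of the first k coordinates. Since class sizes are bounded, some rational $\rho=\rho(\delta,\Delta)$ gives

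$$\big\|P_{C_s\mathbb R^U}-P_{\mathbb R^{\operatorname{sort}_s(U)}}\big\|\le\delta\qquad\text{for all }U.$$

For $h\in\mathbb Z_d$, let $N_he_i=e_i+e_{i+h}$ when i is not a head and $i+h$ is a head. Otherwise let $N_he_i=e_i$. These shears act on disjoint pairs, so $\operatorname{cond}(N_h)\le3$.

Take D as in Lemma 2, with one coordinate per wire and $2L_0^{-1/4}\max_s\operatorname{cond}(C_s)\le\delta$. Output one domain for every matrix $T=N_hC_sD$.

**Yes case.** Take a coordinate flag that lists a perfect matching first. Every D fixes this flag. The matrix $C_s$ moves it to within δ, in operator norm, of a coordinate flag that lists the heads first. Every $N_h$ fixes the latter flag. By (4), the cost is at most $9\delta^2$ in every domain.

**No case.** Let F be any flag. By Lemma 2, there are a matrix D and a set U of n triples with $\operatorname{dist}(DF_n,\mathbb R^U)\le2L_0^{-1/4}$.

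Suppose U misses $p_s$ classes on side s. Deleting at most $p_1+p_2+p_3$ triples from U leaves a matching, so some side has $p=p_s\ge\zeta n/3$. The set $U'=\operatorname{sort}_s(U)$ omits p heads and contains p non-heads. By averaging over h, some $N_h$ shears $p'\ge p^2/d$ of these non-heads toward omitted heads.

The projection onto $N_h\mathbb R^{U'}$ has $n-p'$ diagonal entries equal to 1, has $2p'$ equal to 1/2, and has all others equal to 0. Any n of these entries sum to at most $n-p'/2$. Also, (4) gives $\operatorname{dist}(TF_n,N_h\mathbb R^{U'})\le6\delta$. Keeping only the first n terms of the cost and using $F_i\subseteq F_n$, we get

$$\operatorname{cost}(TF)\ge\frac{p'}{2d}-6\delta\ge\frac{\zeta^2}{18\Delta^2}-6\delta .$$

Set $c_0=\zeta^2/(20\Delta^2)$. Choose δ small enough that this bound is at least $c_0$ and $9\delta^2\le\varepsilon$. Lemma 1 completes the proof. ∎
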